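# On the local limit theorem for associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the local limit theorems of Gnedenko and Stone for strictly stationary associated sequences under the assumptions of Newman's central limit theorem: finite positive variance and summable covariances. In each theorem the only further hypothesis is an equidistribution condition on the partial sums, which is also necessary. No rate of decay of the covariances, no strong mixing and no higher moments are required. The proofs rest on a new inequality for the concentration of associated sums.

*Mathematics Subject Classification:* 60F05, 60E15, 60G10, 60K05.

*Key words and phrases:* association, covariance, concentration function, local limit theorem.

## 1. Introduction

For associated random variables (r.v.'s), much of the dependence structure can be read from the covariances. Following Esary, Proschan and Walkup [11], we call a family $(X_j)$ associated if
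$$\operatorname{Cov}(F(X),G(X))\ge 0$$
for all coordinatewise nondecreasing functions $F,G$ of finitely many coordinates for which the covariance exists.

Throughout the paper $(X_n)_{n\in\mathbb Z}$ is a strictly stationary associated sequence such that
$$EX_0^2<\infty,\qquad 0<\sigma^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k)<\infty. \tag{1}$$
We write $\mu=EX_0$ and $S_n=X_1+\dots+X_n$, and we denote by $\varphi$ the density of the normal law $N(0,\sigma^2)$. Newman [19] proved that $(S_n-n\mu)/\sqrt n$ converges in distribution to this law. Without summability of the covariances, asymptotic normality may fail (Herrndorf [14]).

It is natural to ask whether the covariances also govern the local behaviour of distributions. For two r.v.'s, bounds on the distance of the joint distribution function from the product of its marginals were given in [3], [17] and [9]. Matuła [17] also treated integer valued r.v.'s, and he passed from distribution functions to densities by assuming a Lipschitz condition. For sums, the corresponding question is whether Newman's theorem holds in the form of Stone [22],
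$$\sup_{s\in\mathbb R}\Big|\sqrt n\,P(s<S_n\le s+L)-L\,\varphi\Big(\frac{s-n\mu}{\sqrt n}\Big)\Big|\to0\quad\text{for every }L>0, \tag{2}$$
or, for integer valued r.v.'s, in the form of Gnedenko [12],
$$\sup_{k\in\mathbb Z}\Big|\sqrt n\,P(S_n=k)-\varphi\Big(\frac{k-n\mu}{\sqrt n}\Big)\Big|\to0. \tag{3}$$

Local limit theorems for dependent r.v.'s are known for Markov chains and Gibbs–Markov maps (cf. [1], [18], [23]) and for Gibbs fields (cf. [7], [10]). Their proofs use transfer operators or the explicit form of conditional distributions. Neither is available under (1). Conditioning may destroy association, and the sequence need not be strongly mixing (the autoregression in [2] is an example). Estimates of Berry–Esseen type do not settle the question either. Birkel's bound $O(n^{-1/2}\log n)$ [5] requires exponentially decaying covariances and higher moments, and it exceeds the probabilities in (2) and (3). We know of no earlier local limit theorem for general associated sequences.

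We show that under (1) the only obstruction is arithmetic. Relation (2) holds if and only if
$$Ee^{i\xi S_n}\to0\quad\text{for every }\xi\ne0. \tag{4}$$
For integer valued r.v.'s, (3) holds if and only if
$$P(S_n\equiv a \ (\mathrm{mod}\ q))\to 1/q\quad\text{for all integers } a \text{ and } q\ge2. \tag{5}$$
No rate of convergence is needed in (4) or (5). Condition (5) goes back to Prokhorov's work [20] on independent summands.

The general plan, to combine a central limit theorem with a smoothness estimate, is a familiar one (cf. Röllin and Ross [21]). The difficulty is to derive smoothness from association, and this is done in Section 2. By stationarity, all moving sums $X_{k+1}+\dots+X_{k+n}$ have the law of $S_n$. We prove that their empirical distribution is smooth in the $L^1$ sense, and a concentration inequality turns this into a bound at every single point. The limit theorems and a renewal theorem are deduced in Section 3.

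## 2. Inequalities

In this section we assume (1) and $\mu=0$. For a finite set $J\subset\mathbb Z$ we put $X_J=(X_j)_{j\in J}$, and $|x|=\sum_{j\in J}|x_j|$ for $x\in\mathbb R^J$. The norm of $L^1(\mathbb R)$ is denoted by $\|\cdot\|_1$.

We need a standard inequality (cf. [6]). Let $F$ and $G$ be real functions of finitely many coordinates, with Lipschitz constants $a_j$ and $b_j$ in the $j$-th coordinate. The functions $\sum a_jx_j\pm F$ and $\sum b_jx_j\pm G$ are nondecreasing, and therefore
$$|\operatorname{Cov}(F(X),G(X))|\le\sum_{j,k}a_jb_k\operatorname{Cov}(X_j,X_k),\qquad \operatorname{Var}F(X)\le\sigma^2\sum_j a_j^2. \tag{6}$$
In particular, $(X_n)$ is mixing in the sense of ergodic theory, so every nonzero power of the shift is ergodic.

Our first inequality is a substitute for conditioning on $X_J$. Its proof adapts the concentration argument of Stein's method (cf. [8]). Put $\omega(x)=|x|(1-e^{-|x|})$, and note that $E\omega(X_0)>0$.

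**Theorem 1.** *Let $J\subset\mathbb Z$ be finite. Let $h:\mathbb R\times\mathbb R^J\to[0,\infty)$ be continuous, integrable in the first variable, and such that*
$$h(t+u,x)\ge e^{-|u|}h(t,x),\qquad \|h(\cdot,x)-h(\cdot,y)\|_1\le\lambda|x-y| \tag{7}$$
*for all $t,u,x,y$. Then, with $N=(E\|h(\cdot,X_J)\|_1^2)^{1/2}$,*
$$Eh(S_n,X_J)\le\frac1{E\omega(X_0)}\Big(\frac{2\sigma N}{\sqrt n}+\frac{\sigma^2\lambda|J|}{n}\Big). \tag{8}$$

PROOF. Put $H(t,x)=\int_{-\infty}^t h(u,x)\,du$. For $1\le k\le n$ the r.v.
$$H(S_n-X_k,X_J)+\lambda\sum_{j\in J}X_j$$
is, by (7), a nondecreasing function of the sequence. Its covariance with $X_k$ is nonnegative, so
$$\sum_{k=1}^nE\big[X_kH(S_n-X_k,X_J)\big]\ge-\sigma^2\lambda|J|. \tag{9}$$
The first condition in (7) gives
$$X_k\big(H(S_n,X_J)-H(S_n-X_k,X_J)\big)\ge\omega(X_k)\,h(S_n,X_J).$$
Let $Q_n=\sum_{k=1}^n\omega(X_k)$. Summing over $k$ and using (9) and $ES_n^2\le\sigma^2n$, we get
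$$E\big[Q_nh(S_n,X_J)\big]\le E\big[S_nH(S_n,X_J)\big]+\sigma^2\lambda|J|\le\sigma\sqrt n\,N+\sigma^2\lambda|J|. \tag{10}$$

The function $\omega$ has Lipschitz constant at most 2, so $\operatorname{Var}Q_n\le4\sigma^2n$ by (6). Also $2h(t,x)\le\|h(\cdot,x)\|_1$ by (7). Hence
$$|\operatorname{Cov}(Q_n,h(S_n,X_J))|\le\sigma\sqrt n\,N.$$
Since $EQ_n=nE\omega(X_0)$, this and (10) give (8). □

Taking $J=\emptyset$ and $h(t)=e^{-|t-s|}$, we obtain an inequality of Kolmogorov–Rogozin type.

**Corollary 1.** *For every $n\ge1$,*
$$\sup_{s\in\mathbb R}P(|S_n-s|\le1)\le\frac{4e\sigma}{E\omega(X_0)\sqrt n}. \tag{11}$$

The next two lemmas show that a long block sum can be displaced with little effect on the other variables. Let $\mathcal V_\ell$ be the class of real functions $V(z,x)$, $z\in\mathbb R$, $x\in\mathbb R^J$, where $J$ is any finite set disjoint from $\{1,\dots,\ell\}$, such that
$$|V|\le1,\quad|\partial_zV|\le1,\quad|\partial_z^2V|\le1,\quad|V(z,x)-V(z,y)|\le|x-y|.$$
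The first lemma uses the block form of Stein's method, as in Goldstein and Wiroonsri [13].

**Lemma 1.** *For every $\varepsilon>0$ there is an integer $R\ge2$ such that*
$$|E\,\partial_zV(S_\ell/r,X_J/r)|\le\varepsilon$$
*whenever $r\ge R$, $\ell\ge Rr^2$ and $V\in\mathcal V_\ell$.*

PROOF. Fix an integer $b\ge1$. Put $\sigma_b^2=ES_b^2/b$ and $q=\lfloor\ell/b\rfloor$. Let $Y_1,\dots,Y_q$ be the sums over the first $q$ consecutive blocks of length $b$, and write $v(z)=V(z,X_J/r)$.

The r.v. $v((S_\ell-Y_k)/r)$ does not involve the $k$-th block, and it has Lipschitz constant at most $1/r$ in every other coordinate. By (6),
$$\big|E\big[Y_kv((S_\ell-Y_k)/r)\big]\big|\le b(\sigma^2-\sigma_b^2)/r.$$
By Taylor's formula,
$$\Big|Y_kv\Big(\frac{S_\ell}r\Big)-Y_kv\Big(\frac{S_\ell-Y_k}r\Big)-\frac{Y_k^2}{r}v'\Big(\frac{S_\ell}r\Big)\Big|\le\frac{Y_k^2}r\min\Big(2,\frac{|Y_k|}r\Big).$$
Furthermore $|E[(Y_1+\dots+Y_q)v(S_\ell/r)]|\le\sigma\sqrt{bq}$. Summing over $k$ and multiplying by $r/(bq)$, we obtain
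$$\begin{aligned}
\sigma_b^2\,|Ev'(S_\ell/r)|\le{}&(\sigma^2-\sigma_b^2)+\frac{\sigma r}{\sqrt{bq}}+\frac1bE\Big[S_b^2\min\Big(2,\frac{|S_b|}r\Big)\Big]\\
&+E\Big|\frac1{bq}\sum_{k=1}^qY_k^2-\sigma_b^2\Big|.
\end{aligned}$$
Since $\sigma_b^2\to\sigma^2$, we can choose $b$ with $\sigma^2-\sigma_b^2\le\varepsilon\sigma_b^2/2$. The other three terms tend to zero as $R\to\infty$, uniformly in $r\ge R$ and $\ell\ge Rr^2$. For the last of them we use the mean ergodic theorem. □

The second lemma combines Hoeffding's covariance formula (cf. [16], [17]) with a monotone coupling of the kind used in Poisson approximation (cf. [4]). We denote by $X_0'$ an independent copy of $X_0$.

**Lemma 2.** *There is a number $d$ such that*
$$0<d\le\frac{2\sigma^2}{E|X_0-X_0'|} \tag{12}$$
*and*
$$\sup_{V\in\mathcal V_\ell}|EV(S_\ell+d,X_J)-EV(S_\ell,X_J)|\to0,\quad\text{as }\ell\to\infty. \tag{13}$$
*If $X_0$ takes its values in a translate of $\mathbb Z$, then $d$ may be taken to be an integer.*

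PROOF. Put
$$\tau(a)=P(X_0\le a)P(X_0>a),\qquad\gamma(a)=\sum_{j\in\mathbb Z}\operatorname{Cov}(I_{[X_0>a]},X_j).$$
All terms of the series are nonnegative, and Hoeffding's formula gives $\int\gamma(a)\,da=\sigma^2$. Moreover $\int\tau(a)\,da=\frac12E|X_0-X_0'|$. So there is an $a$ with $\tau(a)>0$ for which $\gamma(a)/\tau(a)$ does not exceed the right-hand side of (12).

By association, the law of the sequence given $X_0\le a$ is stochastically smaller than its law given $X_0>a$, on every finite set of coordinates. By Strassen's theorem for countable products (cf. [15]), there are sequences $U$ and $U'$ with these two laws such that $U_j\le U_j'$ for all $j$. The r.v.
$$D=\sum_{j\in\mathbb Z}(U_j'-U_j)$$
is positive, because $U_0\le a<U_0'$, and $ED=\gamma(a)/\tau(a)$. Choose $d\in(0,ED]$ in the support of the law of $D$. Then (12) holds. In the lattice case $D$, and hence $d$, is an integer.

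Fix $\delta>0$, and let $E_\delta$ denote expectation conditional on $|D-d|<\delta$. Under this conditioning, the laws of $U$ and $U'$ have bounded densities with respect to the law of $X$. Put $U^{(k)}=(U_{j-k})_{j\in\mathbb Z}$ and define $U'^{(k)}$ likewise. By the mean ergodic theorem, the average of the densities of $U^{(1)},\dots,U^{(\ell)}$ tends to 1 in $L^1$. The same is true for $U'$.

Write $\Phi_c(x)=V(x_1+\dots+x_\ell+c,x_J)$. It follows that, uniformly in $V\in\mathcal V_\ell$,
$$E\Phi_d(X)-E\Phi_0(X)=\frac1\ell\sum_{k=1}^\ell E_\delta\big[\Phi_d(U^{(k)})-\Phi_0(U'^{(k)})\big]+o(1). \tag{14}$$
On the event $|D-d|<\delta$ we have
$$\big|\Phi_d(U^{(k)})-\Phi_0(U'^{(k)})\big|\le\delta+2\sum_{j\notin[1,\ell]}(U'_{j-k}-U_{j-k}).$$
Thus the average in (14) is at most
$$\delta+2\sum_{j\in\mathbb Z}\min(1,|j|/\ell)\,E_\delta(U_j'-U_j)$$
in absolute value. This tends to $\delta$, since $E_\delta D<\infty$. As $\delta$ is arbitrary, (13) follows. □

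From now on $d$ is the number constructed in Lemma 2.

We now turn to the smoothness of the law of $S_n$. Let $\mathcal B_A$ be the set of Schwartz functions whose Fourier transform $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$ vanishes outside $[-A,A]$, and let $\mathcal B=\bigcup_A\mathcal B_A$. Put
$$\kappa(t)=\frac1{\pi(1+t^2)},\qquad f^\sharp=|f|*\kappa.$$
For $f\in\mathcal B_A$ we have
$$|f|+|f'|\le C_Af^\sharp,\qquad|(f^\sharp)'|\le f^\sharp,\qquad\|f^\sharp\|_1=\|f\|_1. \tag{15}$$
Indeed, $f=f*w$ for a fixed Schwartz function $w$ with $\hat w=1$ on $[-A,A]$, and we have $|w|+|w'|\le C_A\kappa$ and $|\kappa'|\le\kappa$.

For $\psi\in\mathcal B$ and an integer $r\ge1$ define
$$\Delta_n(\psi,r)=\frac{\sqrt n}r\sup_{s\in\mathbb R}\Big|E\psi\Big(\frac{S_n-s}r\Big)\Big|,\qquad W_k=\sum_{j=1}^k(X_{n+j}-X_j).$$
The dependence of $W_k$ on $n$ is suppressed.

**Lemma 3.** *Let $\psi\in\mathcal B_A$, $1\le m\le n$ and $f(t)=\frac1m\sum_{k=1}^m\psi(t+W_k/r)$. Then*
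$$\Delta_n(\psi,r)\le C\Big(\big(E\|f\|_1^2\big)^{1/2}+\frac{m\|\psi'\|_1}{r\sqrt n}\Big), \tag{16}$$
*where $C$ depends only on $A$ and on the law of the sequence.*

PROOF. The sum $S_n+W_k=X_{k+1}+\dots+X_{k+n}$ has the law of $S_n$. Hence, by (15),
$$\Big|E\psi\Big(\frac{S_n-s}r\Big)\Big|=\Big|Ef\Big(\frac{S_n-s}r\Big)\Big|\le C_A\,Ef^\sharp\Big(\frac{S_n-s}r\Big).$$
Let $J=\{1,\dots,m\}\cup\{n+1,\dots,n+m\}$ and $h(t,X_J)=f^\sharp((t-s)/r)$. This function satisfies (7) with $\lambda=\|\psi'\|_1$, and $\|h(\cdot,X_J)\|_1=r\|f\|_1$. Theorem 1 gives (16). □

The next theorem is the main estimate. The point of part (a) is that the bound is summable over dyadic values of $r$, although the covariances may be summable arbitrarily slowly.

**Theorem 2.** (a) *Let $\psi\in\mathcal B$ be real, with $\hat\psi=0$ in a neighbourhood of zero. There are constants $C$ and $R$ such that, for all integers $n,r$ with $R\le r\le\sqrt n/2$,*
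$$\Delta_n(\psi,r)\le C\Big(\log\frac{\sqrt n}r\Big)^{-3/2}. \tag{17}$$

(b) *Let $\psi=\theta(\cdot+d)-\theta$, where $\theta\in\mathcal B$ is real. Then $\Delta_n(\psi,1)\to0$, as $n\to\infty$.*

PROOF. Below, $C$ denotes constants which depend only on $\psi$, $\theta$ and the law of the sequence. For an interval of integers $B\subset[1,n]$, and an integer $K\ge1$ with $Kr^2\le n$, put
$$f_B(t)=\frac1{r^2}\sum_{k\in B}\psi(t+W_k/r),\qquad e(K)=\frac1KE\|f_{[1,Kr^2]}\|_1.$$
The increments of $(W_k)$ are stationary and the norm is translation invariant. So $E\|f_B\|_1=Ke(K)$ for every interval $B$ of length $Kr^2$. Also $\|f_B\|_1\le K\|\psi\|_1$ for such $B$. Thus $e(K)\le C$, and Lemma 3 with $m=Kr^2$ gives
$$\Delta_n(\psi,r)\le C\big(e(K)^{1/2}+Kr/\sqrt n\big). \tag{18}$$
We shall estimate $e(K^{16})$ in terms of $e(K)$.

*Step 1: reduction to one block.* Let $K\ge2$ and $K^{16}r^2\le n$. Divide $[1,K^{16}r^2]$ into $M=K^{12}$ consecutive intervals $B_1,\dots,B_M$ of length $\ell=K^4r^2$. Write $f_p=f_{B_p}$ and
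$$F_p=\sum_{1\le q\le p}f_q,\qquad G_p=K^5+\sum_{1\le q\le p}f_q^\sharp,\qquad\rho_p=\frac{F_p}{G_p},$$
so that $\rho_p=0$ for $p\le0$. Put
$$\beta=K^{-4}\max_{1\le p\le M}\Big|E\int f_p\,\rho_{p-2}\,dt\Big|.$$
We claim that
$$e(K^{16})\le C\,(\beta+1/K)^{1/2}(e(K)+1/K)^{1/2}. \tag{19}$$

By (15), $|f_p|\le Cf_p^\sharp\le CK^4$. Therefore
$$|\rho_p|\le C,\qquad|\rho_p-\rho_{p-1}|=\frac{|f_p-\rho_{p-1}f_p^\sharp|}{G_p}\le\frac CK.$$
Since $G_p\ge G_{p-1}$, we get
$$\frac{F_p^2}{G_p}-\frac{F_{p-1}^2}{G_{p-1}}\le2f_p\rho_{p-1}+\frac{f_p^2}{G_{p-1}}\le2f_p\rho_{p-2}+\frac{C|f_p|}K.$$
We integrate, sum over $p$ and use $\|f_p\|_1\le CK^4$. This gives
$$E\int\frac{F_M^2}{G_M}\,dt\le CK^{16}(\beta+1/K). \tag{20}$$
By the triangle inequality $E\|f_p\|_1\le K^4e(K)$, so
$$E\int_{|t|\le K^9}G_M\,dt\le2K^{14}+K^{16}e(K). \tag{21}$$
Finally, $E|W_k|/r\le2\sigma K^8$ for $k\le K^{16}r^2$, and hence
$$E\int_{|t|>K^9}|F_M|\,dt\le K^{-9}E\int|t|\,|F_M|\,dt\le CK^{15}. \tag{22}$$
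On $|t|\le K^9$ we apply the Cauchy–Schwarz inequality with (20) and (21). Adding (22) proves (19).

*Step 2: dependence on single variables.* Regard all the functions above as functions of the real variables $y_j=X_j/r$. Let $\partial$ denote differentiation with respect to $y_j$ or $y_{n+j}$, where $1\le j\le n$. For Lipschitz functions, bounds on $\partial$ are meant almost everywhere on each coordinate line. We have
$$\partial f_B=\pm\big(f_{B\cap[j,n]}\big)'. \tag{23}$$
In particular, if $j\notin B$, a change of the variable either leaves $f_B$ unaltered or translates it.

By (15), $|\partial f_q|+|\partial f_q^\sharp|\le Cf_q^\sharp$ when $j\notin B_q$. When $j\in B_q$, which happens for at most one $q$, the same sum is at most $CK^4$. Thus $|\partial F_p|+|\partial G_p|\le CG_p$, and
$$|\partial\rho_p(t)|\le C\quad\text{for all }p\text{ and }t. \tag{24}$$

In case (a) define $\theta(t)=\int_{-\infty}^t\psi(u)\,du$. Then $\theta=\psi*w$, where $w$ is a Schwartz function with $\hat w(\xi)=1/(i\xi)$ on the support of $\hat\psi$. In both cases let $g_p$ be defined like $f_p$, with $\theta$ in place of $\psi$.

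Fix $3\le p\le M$ and consider the block sum
$$Z=\sum_{j\in B_{p-1}}X_{n+j}.$$
Let $y$ be the vector of those variables $y_1,\dots,y_{2n}$ which do not occur in $Z$. The function $\rho_{p-2}$ depends on $y$ only. Moreover $g_p(t)=\tilde g(t+Z/r)$, where $\tilde g$ depends on $y$ only. Define
$$V_0(z,y)=\int\tilde g(t+z)\,\rho_{p-2}(t)\,dt.$$
By stationarity, Lemmas 1 and 2 apply with $Z$ in place of $S_\ell$.

*Step 3: proof of* (b). Here $r=1$ and
$$\int f_p\,\rho_{p-2}\,dt=V_0(Z+d,y)-V_0(Z,y).$$
The $L^1$ norms of $\tilde g$, $\tilde g'$, $\tilde g''$ and $\partial\tilde g$ are at most $CK^4$. Together with (24), this shows that $V_0/(CK^4)\in\mathcal V_\ell$. By Lemma 2, $\beta\to0$ as $K\to\infty$, uniformly in $n\ge K^{16}$. By (19) the same holds for $e(K^{16})$. Now use (18) with $K^{16}$ in place of $K$, and let first $n$ and then $K$ tend to infinity.

*Step 4: a contraction in case* (a). Now
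$$\int f_p\,\rho_{p-2}\,dt=\partial_zV_0(Z/r,y).$$
Divide $B_p$ into $K^3$ intervals $I$ of length $Kr^2$, and put $\Gamma=\sum_I\|f_I\|_1$. By translation invariance, $\Gamma$ depends only on the $2K^4r^2$ variables $y_j,y_{n+j}$ with $j\in B_p$. Each of them affects only one term of the sum, so $|\partial\Gamma|\le CK$. By (6),
$$E\Gamma=K^4e(K),\qquad\operatorname{Var}\Gamma\le CK^4r^2(K/r)^2=CK^6. \tag{25}$$

Since $g_p=f_p*w$, we have $\|g_p\|_1+\|g_p'\|_1+\|g_p''\|_1\le C\|f_p\|_1\le C\Gamma$. As in (23),
$$\|\partial g_p\|_1=\|f_{B_p\cap[j,n]}\|_1\le\Gamma+CK.$$
With (24) this yields, for derivatives $\partial$ in the coordinates of $y$,
$$|V_0|+|\partial_zV_0|+|\partial_z^2V_0|\le C\Gamma,\qquad|\partial V_0|\le C(\Gamma+K). \tag{26}$$

Put $\alpha=K^4e(K)+K^3$ and $\chi=\alpha/\max(\alpha,\Gamma)$. Then $\chi$ is a function of $y$, and
$$0<\chi\le1,\qquad\chi\Gamma\le\alpha,\qquad\Gamma|\partial\chi|\le CK\le C\alpha.$$
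So (26) shows that $\chi V_0/(C\alpha)\in\mathcal V_\ell$. Let $0<\varepsilon<1$ and take $R$ from Lemma 1. For $r\ge R$ and $K\ge R$ we obtain
$$\Big|E\Big[\chi\int f_p\,\rho_{p-2}\,dt\Big]\Big|\le C\varepsilon\alpha.$$
On the other hand, by (25),
$$E\Big|(1-\chi)\int f_p\,\rho_{p-2}\,dt\Big|\le CE(\Gamma-\alpha)^+\le CK^3.$$
Therefore $\beta\le C(\varepsilon e(K)+1/K)$. Since $e(K)\le C$, inequality (19) becomes
$$e(K^{16})\le C_0\sqrt\varepsilon\,e(K)+C_0K^{-1/2}, \tag{27}$$
where $C_0$ does not depend on $\varepsilon$, $n$, $r$ or $K$.

*Step 5: proof of* (a). Fix $\varepsilon$ so that $C_0\sqrt\varepsilon\le\frac12 16^{-3}$. This also fixes $R$. Put $K_j=R^{16^j}$ and $a_j=16^{3j}e(K_j)$. As long as $K_{j+1}r^2\le n$, inequality (27) gives
$$a_{j+1}\le\tfrac12a_j+C_016^{3j+3}K_j^{-1/2}.$$
The last term is bounded in $j$, so $a_j\le C$. In other words,
$$e(K_j)\le C(\log K_j)^{-3}\quad\text{whenever }r\ge R\text{ and }K_jr^2\le n.$$

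Let $x=\sqrt n/r\ge2$. If $x\ge R^2$, take the largest $K_j\le\sqrt x$. Then $\log K_j>\frac1{32}\log x$, and (18) gives
$$\Delta_n(\psi,r)\le C\big((\log x)^{-3/2}+x^{-1/2}\big),$$
which implies (17). If $2\le x<R^2$, then (17) follows from (18) with $K=1$. □

## 3. Applications

We first describe the possible local limits of the law of $S_n$. Let $\mu=0$, let $(s_n)$ be any real sequence, and define measures on $\mathbb R$ by
$$\nu_n(B)=\sqrt n\,P(S_n-s_n\in B).$$
By Corollary 1, $\sup_{n,t}\nu_n([t,t+1])<\infty$. Hence every subsequence has a further subsequence along which
$$\nu_n\to\nu\ \text{ vaguely},\qquad\varphi(s_n/\sqrt n)\to c, \tag{28}$$
for some measure $\nu$ and some $c\ge0$. The same bound shows that $\nu$ is tempered, and that $\int\theta\,d\nu_n\to\int\theta\,d\nu$ along this subsequence for every Schwartz function $\theta$.

**Lemma 4.** *Assume* (1), *$\mu=0$ and* (28). *Then $\nu$ is invariant under translation by $d$, and $\nu([0,d))=cd$. If $\xi\in(2\pi/d)\mathbb Z$ and $Ee^{i\xi S_n}\to0$ as $n\to\infty$, then*
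$$\int_{[0,d)}e^{i\xi t}\,\nu(dt)=0. \tag{29}$$

PROOF. By Theorem 2(b), $\int(\theta(t+d)-\theta(t))\,\nu(dt)=0$ for all $\theta\in\mathcal B$. Since $\mathcal B$ is dense in the Schwartz space, $\nu$ has period $d$.

Fix a real even $\eta\in\mathcal B_1$ with $\hat\eta=1$ near zero, and put $\eta_r(t)=\eta(t/r)/r$. For $r\ge d$, Poisson's summation formula gives $\sum_{j\in\mathbb Z}\eta_r(t+jd)=1/d$. Consequently
$$\frac1d\int_{[0,d)}e^{i\xi t}\,\nu(dt)=\int e^{i\xi t}\eta_r(t)\,\nu(dt),\qquad\xi\in(2\pi/d)\mathbb Z,\quad r\ge d. \tag{30}$$

Consider first $\xi=0$. Theorem 2(a) applies to $\psi=\eta-\eta_2$, and
$$\sqrt n\sup_s|E(\eta_r-\eta_{2r})(S_n-s)|=\Delta_n(\psi,r).$$
Fix an integer $r\ge\max(R,d)$ and a number $0<\delta<1/2$. For large $n$ choose $r_n$ of the form $2^jr$ such that $\delta_n=r_n/\sqrt n\in[\delta,2\delta)$. Summing (17) over the scales $r,2r,\dots,r_n/2$, we get
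$$\Big|\int(\eta_r-\eta_{r_n})\,d\nu_n\Big|\le C\sum_{j\ge0}\Big(\log\frac{2^j}\delta\Big)^{-3/2}\le C\Big(\log\frac1\delta\Big)^{-1/2}. \tag{31}$$
For fixed $\delta$, the translates of the functions $\eta_{\delta_n}$ are uniformly bounded and uniformly Lipschitz. Newman's central limit theorem therefore gives
$$\int\eta_{r_n}\,d\nu_n=E\eta_{\delta_n}\Big(\frac{S_n-s_n}{\sqrt n}\Big)=(\eta_{\delta_n}*\varphi)\Big(\frac{s_n}{\sqrt n}\Big)+o(1). \tag{32}$$
Also $\sup|\eta_{\delta_n}*\varphi-\varphi|\le C\delta$. Let $n\to\infty$ along the subsequence, and then $\delta\to0$. From (31) and (32) we get $\int\eta_r\,d\nu=c$. By (30), $\nu([0,d))=cd$.

To prove (29), fix $m$ and $r\ge\max(1,d)$. Apply Lemma 3 to $\Delta_n(\psi,1)$ with $\psi(t)=e^{i\xi t}\eta_r(t)$. This function belongs to $\mathcal B_{|\xi|+1}$, so the constant in (16) depends neither on $r$ nor on $m$. The function $f$ of that lemma satisfies
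$$\|f\|_1\le\|\eta\|_1\Big|\frac1m\sum_{k=1}^me^{i\xi W_k}\Big|+\frac{\|\eta'\|_1}{rm}\sum_{k=1}^m|W_k|.$$
By (6), the vectors $(X_1,\dots,X_m)$ and $(X_{n+1},\dots,X_{n+m})$ are asymptotically independent as $n\to\infty$. Thus, with $S_0=0$,
$$Ee^{i\xi(W_k-W_l)}\to\big|Ee^{i\xi S_{|k-l|}}\big|^2.$$
From (30) and (16) we obtain
$$\Big|\int_{[0,d)}e^{i\xi t}\,\nu(dt)\Big|\le C\Big(\frac1m\sum_{k=0}^{m-1}\big|Ee^{i\xi S_k}\big|^2\Big)^{1/2}+\frac{C\sqrt m}r.$$
Letting $r\to\infty$ and then $m\to\infty$ gives (29). □

We can now prove the local limit theorems. The mean $\mu$ is again arbitrary, and $d$ is the number given by Lemma 2 for the centred sequence.

**Theorem 3.** *Let $(X_n)$ be a strictly stationary associated sequence satisfying* (1).

(a) *For every $L>0$,*
$$\limsup_{n\to\infty}\ \sup_{s\in\mathbb R}\Big|\frac{\sqrt n}L\,P(s<S_n\le s+L)-\varphi\Big(\frac{s-n\mu}{\sqrt n}\Big)\Big|\le\frac{d}{L\sigma\sqrt{2\pi}}.$$

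(b) *The local limit theorem* (2) *holds if and only if* (4) *is satisfied.*

PROOF. We may assume that $\mu=0$. Choose points $s_n$ at which the supremum is attained up to $1/n$. It is enough to study $\nu_n((0,L])$ along subsequences satisfying (28).

Every limit point of $\nu_n((0,L])$ lies between $\nu((0,L))$ and $\nu([0,L])$. By Lemma 4,
$$c(L-d)\le\nu((0,L))\le\nu([0,L])\le c(L+d).$$
Since $c\le\varphi(0)$, this proves (a).

If (4) holds, then by (29) all Fourier coefficients of the periodic measure $\nu$ vanish, except the one at zero. So $\nu$ is $c$ times the Lebesgue measure, and $\nu_n((0,L])\to cL$. This proves (2).

Conversely, assume (2). Let $\xi\ne0$, let $q\ge2$ be an integer, and put $L=2\pi/(q|\xi|)$ and $T_n=\lceil S_n/L\rceil$. Fix $A>0$ and apply (2) to the probabilities $P(T_n=k)$ with $k\equiv a\pmod q$ and $|kL|\le A\sqrt n$. There are $O(\sqrt n)$ of them, and convergence of Riemann sums gives
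$$\liminf_{n\to\infty}P(T_n\equiv a\ (\mathrm{mod}\ q))\ge\frac1q\int_{-A}^A\varphi(t)\,dt. \tag{33}$$
This holds for all $A$ and $a$, so the probability of each residue class tends to $1/q$. Hence $Ee^{i\xi LT_n}\to0$. As $|S_n-LT_n|\le L$, we get $\limsup_n|Ee^{i\xi S_n}|\le2\pi/q$. Letting $q\to\infty$ yields (4). □

**Theorem 4.** *Let $(X_n)$ be a strictly stationary associated sequence of integer valued r.v.'s satisfying* (1). *Then $d$ is a positive integer satisfying* (12), *and*
$$\sup_{k\in\mathbb Z}\Big|\sqrt n\,P(k\le S_n<k+d)-d\,\varphi\Big(\frac{k-n\mu}{\sqrt n}\Big)\Big|\to0. \tag{34}$$
*Moreover, the following statements are equivalent:*

(i) *the local limit theorem* (3) *holds;*

(ii) *condition* (5) *holds;*

(iii) *$P(S_n\equiv a\ (\mathrm{mod}\ d))\to1/d$ for every integer $a$.*

PROOF. Let $(k_n)$ be any sequence of integers. Apply Lemma 4 to the centred r.v.'s with $s_n=k_n-n\mu$. The measures $\nu_n$ and $\nu$ are carried by $\mathbb Z$, so $\nu_n(\{j\})\to\nu(\{j\})$ for each $j$ along the subsequence. The equality $\nu([0,d))=cd$ now gives (34).

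If (iii) holds, then $Ee^{2\pi ikS_n/d}\to0$ for $0<k<d$. By (29),
$$\sum_{j=0}^{d-1}e^{2\pi ijk/d}\,\nu(\{j\})=0,\qquad0<k<d.$$
Hence $\nu(\{0\})=c$, which proves (i). The Riemann sum argument used for (33) shows that (i) implies (ii). Clearly (ii) implies (iii). □

In view of (12), the arithmetic condition can sometimes be checked from the covariances and the marginal law alone.

**Corollary 2.** *Under the assumptions of Theorem 4, if*
$$\sigma^2<E|X_0-X_0'|, \tag{35}$$
*then* (3) *holds. For r.v.'s with values 0 and 1, condition* (35) *means that $\sum_{k\ge1}\operatorname{Corr}(X_0,X_k)<1/2$.*

PROOF. By (12), $d<2$. So $d=1$, and (34) is (3). For values 0 and 1 we have $E|X_0-X_0'|=2\operatorname{Var}X_0$. □

*Remark 1.* For independent identically distributed r.v.'s, (5) is equivalent to $X_0$ having maximal span 1, and (4) to $X_0$ being nonlattice. Thus Theorems 3 and 4 contain the classical one-dimensional theorems with finite variance.

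Under association, maximal span 1 is not enough. Let $(\zeta_n)$ be independent Bernoulli r.v.'s with parameter $p\in(0,1/2)$, and put $X_n=\zeta_n+\zeta_{n+1}$. This sequence is associated and takes the values $0,1,2$, but
$$E(-1)^{S_n}=(1-2p)^2\quad\text{for all }n\ge1.$$
So (3) fails. Here $\sigma^2=4p(1-p)$, while $E|X_0-X_0'|\sim4p$ as $p\to0$. Therefore the right-hand side of (35) cannot be multiplied by any constant greater than 1.

As a last application we obtain the renewal theorem for associated lifetimes which are bounded away from zero.

**Corollary 3.** *Let $(X_n)$ be a strictly stationary associated sequence satisfying* (1), *with $X_0\ge b$ for some constant $b>0$. If* (4) *holds, then for every $L>0$*
$$\sum_{n\ge1}P(x<S_n\le x+L)\to L/\mu,\quad\text{as }x\to\infty.$$
*If instead $X_0$ is integer valued and* (5) *holds, then $\sum_{n\ge1}P(S_n=k)\to1/\mu$, as $k\to\infty$.*

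PROOF. Fix $A>0$. For large $x$, let $n_-$ and $n_+$ be the least and the greatest $n$ with $|n\mu-x|\le A\sqrt x$. By (2) and convergence of Riemann sums,
$$\sum_{n=n_-}^{n_+}P(x<S_n\le x+L)\to\frac L\mu\int_{-A\sqrt\mu}^{A\sqrt\mu}\varphi(t)\,dt.$$
The sums $S_n$ increase, and at most $1+L/b$ of them lie in $(x,x+L]$. So the remaining terms contribute at most
$$(1+L/b)\big(P(S_{n_-}>x)+P(S_{n_+}\le x+L)\big).$$
By Chebyshev's inequality, the upper limit of this expression is at most $2(1+L/b)\sigma^2/(\mu A^2)$. Now let $A\to\infty$. The integer valued case follows in the same way from (3). □

*Remark 2.* We make no claim for negatively associated sequences or for random fields. The sign in (9) comes from positive association. Lemma 3 uses the fact that moving an interval by $m$ steps involves only $2m$ variables.
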